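\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\epsilon}
\newcommand{\hg}{\hat g}
\newcommand{\tO}{\widetilde O}

\title{Full-Matrix Adaptive Regularization Squares\\ the Convergence Rate of Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what a full preconditioning matrix gains on a general convex objective in fixed dimension $d$. When each gradient is normalized in the metric built from its predecessors, the last iterate of full-matrix AdaGrad has error $\tO(d^3/T)$ on Lipschitz functions and $\tO(d^6/T^2)$ on smooth ones. As functions of $T$, these are the squares of the classical rates of gradient descent. One setting of the parameters attains both, without momentum, averaging or restarts. Both exponents are exact. Without the normalization the Lipschitz rate is at best $T^{-2/3}$, and with diagonal or scalar matrices it is at best $T^{-1/2}$. We also analyze a restarted method that uses an arbitrary power $\alpha\in(0,1]$ of the gradient covariance and tolerates noise. With exact gradients it replaces the $N$ iterations of gradient descent by $\tO(d+d^{2\alpha}N^{1-\alpha})$. The potentials of Gupta, Koren and Singer thus interpolate between the subgradient method and the ellipsoid method, and AdaGrad is the geometric mean of the two.
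\end{abstract}

\section{Introduction}

In first-order convex optimization an algorithm queries points $x_1,\dots,x_T\in\reals^d$ and receives subgradients $g_t=g(x_t)$ of a convex function $f$. It aims to find a point with a small gap
\[
\Delta(x)=f(x)-f(x^\star),
\]
where $x^\star$ is a minimizer. Gradient descent guarantees a gap of order $T^{-1/2}$ when $f$ is Lipschitz and of order $T^{-1}$ when $f$ is smooth.

Adaptive methods step along $-H_tg_t$, where $H_t$ is computed from $G_t=G_0+\sum_{s\le t}g_sg_s\tr$. AdaGrad \citep{duchi,ms} takes $H_t=\eta G_t^{-1/2}$, and the Online Newton Step \citep{ons} takes $H_t=\eta G_t^{-1}$. \citet{gks} derived both from a meta-algorithm, AdaReg, which lets $H_t$ minimize $\trace(G_tH)+\Phi(H)$ for a potential $\Phi$. Their framework also produced the family
\begin{equation}\label{eq:family}
\Phi_p(H)=\tfrac{\eta^{p+1}}{p}\trace(H^{-p}),\qquad H_t=\eta G_t^{-\alpha},\qquad \alpha=\tfrac1{p+1}.
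\end{equation}
Their regret bound is smallest at $p=1$, which is AdaGrad, although they remarked that other exponents might be useful in practice.

Such bounds do not explain why one would maintain a full matrix, or what its exponent does. The standard regret bound of full-matrix AdaGrad is never better than that of a scalar step size. \citet{cutkosky} points this out and obtains improvements for favorable gradient sequences. The unified analysis of \citet{xie} can even favor the more restricted preconditioner. The published worst-case rates that we know for this update, including those of \citet{kovalev} under H\"older smoothness, have the same exponent of $T$ as gradient descent unless momentum is added.

In this paper we show that the full matrix improves the exponent of $T$ over the whole class of convex objectives. Our main result, Theorem~\ref{thm:main}, concerns AdaGrad with each gradient rescaled to a fixed $G_{t-1}^{-1}$-norm. If the relevant sublevel set has diameter $D$, then with $r=\tO(d^3D/T)$ the last iterate satisfies
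\[
\Delta(x_T)=O(Lr)\ \text{ for $L$-Lipschitz $f$},\qquad
\Delta(x_T)=O(\beta r^2)\ \text{ for $\beta$-smooth $f$}.
\]
The classical guarantee for the best iterate of normalized gradient descent has the same form with $r=D/\sqrt T$ \citep[Section~3.2]{nesterov}. The Lipschitz bound also holds for clipped full-matrix RMSProp. We prove that the exponents of $T$ are exact, and that both the full matrix and the normalization are needed.

We then turn to the whole family \eqref{eq:family}. With clipping and restarts, the exponent $\alpha$ gives the Lipschitz rate $T^{-1/(2-2\alpha)}$ up to factors of $d$ and logarithms. A lower bound on the length of each stage matches this for $\alpha\in[\frac12,1)$. In this scheme every $p<1$ is therefore polynomially faster than AdaGrad, contrary to what the regret bound suggests. The upper bound extends to stochastic gradients.

The closest earlier results use the inverse of $G_t$. Our normalized recursion for $G_t$ is the space dilation of \citet{shor}, which underlies the ellipsoid method and its combination with the subgradient method by \citet{rn}. \Citet{metagrad} observed that for a fixed convex function $(g_t\cdot(x_t-x^\star))^2\le LD\,g_t\cdot(x_t-x^\star)$, which gives a Newton-type method logarithmic regret. Our argument borrows this idea of bounding the regret by itself. However, $G_t-G_{t-1}$ involves only the current gradient, whereas $G_t^{1/2}-G_{t-1}^{1/2}$ involves all earlier ones. We must therefore control the products $g_s\cdot(x_t-x^\star)$ for $s<t$. We do so through the regret of the algorithm against its own later iterates.

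These are results about adaptive regularization, and they do not improve the oracle complexity of convex optimization, where cutting-plane methods remain faster. Some dependence on $d$ is unavoidable, since no first-order method beats $T^{-1/2}$ on Lipschitz functions when $d\ge T$ \citep{ny}.

\paragraph{Notation.}
We write $\norm x$ for the Euclidean norm, $\norm x_G=\sqrt{x\tr Gx}$, and $\norm G_2$ for the spectral norm. Logarithms are natural unless a base is shown, and $\tO$ hides logarithmic factors. We describe the regularity of $f$ by numbers $L,\beta\ge0$ such that
\begin{equation}\label{eq:reg}
\norm{g(x)}^2\le L^2+2\beta\Delta(x)\qquad\text{for all }x .
\end{equation}
An $L$-Lipschitz function on $\reals^d$ satisfies this with $\beta=0$, and a $\beta$-smooth one with $L=0$. We use the L\"owner--Heinz theorem: $0\preceq A\preceq B$ implies $A^\alpha\preceq B^\alpha$ for $\alpha\in[0,1]$. Other standard facts are collected in Appendix~\ref{app}.

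\section{Normalized Adaptive Regularization}\label{sec:main}

Algorithm~1 is AdaReg with the AdaGrad potential, applied without projection to the rescaled losses $f_t=\omega_tf$. The weight $\omega_t$ limits how much one gradient can change the metric. If $g_t=0$, the algorithm stops at a minimizer, and we disregard this case.

\begin{center}\fbox{\begin{minipage}{0.88\linewidth}
\textbf{Parameters:} $x_1\in\reals^d$; $\eta,\lambda,\rho>0$; caps $0<\kappa_1\le\kappa_2\le\dots\le\infty$. Set $G_0=\lambda I$.\\
For $t=1,2,\dots,T$:
\begin{enumerate}[nosep,label=(\arabic*)]
\item Query: $g_t=g(x_t)$
\item Rescale: $\omega_t=\min\{\kappa_t,\ \rho/\norm{g_t}_{G_{t-1}^{-1}}\}$ and $\hg_t=\omega_tg_t$
\item Accumulate: $G_t=G_{t-1}+\hg_t\hg_t\tr$
\item Step: $x_{t+1}=x_t-\eta G_t^{-1/2}\hg_t$
\end{enumerate}
\end{minipage}}\\[4pt]
Algorithm 1: Full-matrix AdaGrad on rescaled losses.
\end{center}

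We call the version with $\kappa_t\equiv\infty$ \emph{normalized AdaGrad}. In place of a bounded domain we assume that
\begin{equation}\label{eq:level}
\{x:\Delta(x)\le2\Delta(x_1)\}\ \text{ has diameter at most }D .
\end{equation}

\begin{theorem}\label{thm:main}
For $T\ge4$ let $K=1+\lceil\log_2\log_2T\rceil$ and $m=2dK\log(4T^3)$, and suppose that $T\ge m$. Run normalized AdaGrad with $\rho=\sqrt{m/T}$, $\eta=2m\rho D$ and any $\lambda>0$. For every convex $f:\reals^d\to\reals$ satisfying \eqref{eq:reg} and \eqref{eq:level},
\[
\Delta(x_T)\le2Lr+4\beta r^2,\qquad\text{where}\qquad r=\frac{20\,m^3D}{T}.
\]
\end{theorem}

The parameters depend only on $d$, $D$ and $T$. The learning rate is of order $D/\sqrt T$ in fixed dimension, far below the choice $\eta\approx D$ of the regret analysis. To see why this helps, consider the valley $f(u,v)=|u|+\eps|v-1|$. Reaching its floor requires steps of length about $\eps$. Such a gradient step advances by only $\eps^2$ along the valley, while a whitened step advances by about $\eps$. The proof shows that this gain survives however the valley bends.

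We use two lemmas, both valid for arbitrary parameters and caps. Write
\[
h=\eta\rho,\qquad A_t=G_t^{1/2},\qquad \ell_t=\log\big(1+\norm{\hg_t}^2_{G_{t-1}^{-1}}\big)\le\rho^2 .
\]
In the lemmas, $m$ is any number with $m\ge\sum_{t\le T}\ell_t$ and $m\ge2+2\log T$. The first says that the objective never rises much.

\begin{lemma}\label{lem:climb}
If $s\le t\le T$ and $\norm{g_k}\le M$ for $s\le k\le t$, then $f(x_t)\le f(x_s)+4mhM$.
\end{lemma}

For the second, fix rounds $a\le b\le T$ and let $Y_t=\{x^\star,x_t,x_{t+1},\dots,x_b\}$. With both maxima taken over $a\le t\le b$ and $y\in Y_t$, define
\begin{align*}
R&=\max\sum_{k=a}^t\hg_k\cdot(x_k-y), & Z&=\max\norm{x_t-y}_{G_t},\\
W&=\sum_{k=a}^b\omega_k, & Q&=\frac\eta2\sum_{k=a}^b\norm{\hg_k}^2_{A_k^{-1}} .
\end{align*}
The lemma states that the regret $R$ and the distance $Z$ control each other.

\begin{lemma}\label{lem:self}
Suppose that $Y_a$ has diameter at most $D$ and that $\norm{g_k}\le M$ for $a\le k\le b$. Let $\delta=4mhM$. Then $Q\le hMW/2$ and
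\begin{align}
R&\le\frac{mD}{2\eta}Z+Q,\label{eq:R}\\
Z&\le D\norm{G_{a-1}}_2^{1/2}+2\rho(R+\delta W).\label{eq:Z}
\end{align}
If all $\omega_k\le1$, then also
\begin{equation}\label{eq:Z2}
Z\le D\norm{G_{a-1}}_2^{1/2}+\sqrt{2MD(R+\delta W)} .
\end{equation}
\end{lemma}

We first deduce the theorem, and then prove the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The value of $m$ is admissible because $\sum_t\ell_t\le T\rho^2=m$. Note that $h=2m^2D/T$ and $r=10mh$.

\emph{One interval.} Assume the hypotheses of Lemma~\ref{lem:self}. Since $mD/(2\eta)=1/(4\rho)$, substituting \eqref{eq:Z} into \eqref{eq:R} and solving for $R$ gives
\[
R\le\frac{D\norm{G_{a-1}}_2^{1/2}}{2\rho}+(\delta+hM)W .
\]
By convexity and Lemma~\ref{lem:climb}, $R\ge\sum_{k=a}^b\omega_k\Delta(x_k)\ge W(\Delta(x_b)-\delta)$. As $D/(2\rho T^{3/2})\le h$, we obtain
\begin{equation}\label{eq:key}
MW\ge T^{3/2}\norm{G_{a-1}}_2^{1/2}\quad\Longrightarrow\quad\Delta(x_b)\le(8m+2)hM\le rM .
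\end{equation}
This implication holds for any caps.

\emph{The iterates stay bounded.} Let $\psi(E)=\sqrt{L^2+2\beta E}$ and $\eps=Lr+2\beta r^2$, which we may assume is positive. Then $r\psi(\eps)\le\eps$, and hence
\begin{equation}\label{eq:psi}
r\psi(E)\le\sqrt{\eps E}\qquad\text{for all }E\ge\eps .
\end{equation}
Let $E_0=\max_{t\le T}\Delta(x_t)$. We may assume that $E_0\ge\eps$. Lemma~\ref{lem:climb} gives
\[
E_0\le\Delta(x_1)+0.4\,r\psi(E_0)\le\Delta(x_1)+0.4\,E_0 ,
\]
so $x_1,\dots,x_T$ lie in the set \eqref{eq:level}. By convexity $E_0\le D\psi(E_0)\le(D/r)\sqrt{\eps E_0}$, and therefore $E_0\le T^2\eps$.

\emph{Repeating the interval bound.} Put $t_0=0$, and let $t_{j+1}$ be the first $t$ with $\norm{G_t}_2\ge2T^3\norm{G_{t_j}}_2$. The spectral norm at most doubles in a round, so $\norm{G_{t_j}}_2\le(4T^3)^j\lambda$. With infinite caps every $\ell_t$ equals $\log(1+\rho^2)\ge\rho^2/2$, and thus
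\[
\log\frac{\norm{G_T}_2}{\lambda}\ge\frac1d\sum_{t\le T}\ell_t\ge\frac m{2d}=K\log(4T^3).
\]
It follows that $t_K\le T$. For $1\le j\le K$ let $E_j=\max\{\eps,\max_{t_j\le t\le T}\Delta(x_t)\}$.

Fix $0\le j<K$, and take $a=t_j+1$, any $b\in[t_{j+1},T]$, and $M=\psi(E_j)$. Then
\[
(MW)^2\ge\sum_{k=a}^b\norm{\hg_k}^2\ge\norm{G_b}_2-\norm{G_{a-1}}_2\ge T^3\norm{G_{a-1}}_2 .
\]
So \eqref{eq:key} and \eqref{eq:psi} give $E_{j+1}\le\sqrt{\eps E_j}$. Since $2^K\ge2\log_2T$, we conclude that $\Delta(x_T)\le E_K\le\eps\,(T^2)^{2^{-K}}\le2\eps$.
\end{proof}

\subsection{The objective never rises much}

Every step is short: $\norm{x_{k+1}-x_k}=\eta\norm{\hg_k}_{G_k^{-1}}\le h$. Expanding the square gives, for all $y$,
\begin{equation}\label{eq:step}
\hg_k\cdot(x_k-y)=\frac{\norm{x_k-y}_{A_k}^2-\norm{x_{k+1}-y}_{A_k}^2}{2\eta}+\frac\eta2\norm{\hg_k}^2_{A_k^{-1}},
\end{equation}
and the last term is controlled by
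\begin{equation}\label{eq:noise}
\eta\norm{\hg_k}^2_{A_k^{-1}}=\hg_k\cdot(x_k-x_{k+1})\le h\,\omega_k\norm{g_k}.
\end{equation}
By \eqref{eq:rankone} and the L\"owner--Heinz theorem,
\begin{equation}\label{eq:slow}
A_k\preceq e^{\ell_k/2}A_{k-1},\qquad \lambda I\preceq G_k\preceq\lambda e^mI .
\end{equation}
The next proof adapts the suffix-averaging argument of \citet{sz} to a changing metric and irregular weights.

\begin{proof}[Proof of Lemma~\ref{lem:climb}]
Assume that $s<t$, and at first also that $\norm{g_k}>M/T$ for $s\le k\le t$. Let $\theta_k=\exp(-\frac12\sum_{i\le k}\ell_i)$ and $w_k=\theta_k\omega_k$. For $s\le j<t$ define
\[
U_j=\sum_{k=j}^{t-1}w_k,\qquad F_j=\frac1{U_j}\sum_{k=j}^{t-1}w_kf(x_{k+1}).
\]
Take $y=x_j$ in \eqref{eq:step}, multiply by $\theta_k$, and sum over $j\le k<t$. The matrices $\theta_kA_k$ are nonincreasing by \eqref{eq:slow}, so the squared distances contribute at most zero. With \eqref{eq:noise} this yields $\sum_{k=j}^{t-1}w_k\,g_k\cdot(x_k-x_j)\le hMU_j/2$. Convexity gives $f(x_{k+1})-f(x_j)\le hM+g_k\cdot(x_k-x_j)$. Hence
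\[
F_j\le f(x_j)+c,\qquad c=2hM .
\]
For $j\le t-2$, this bound at $j+1$ gives $U_jF_j=w_jf(x_{j+1})+U_{j+1}F_{j+1}\ge U_jF_{j+1}-cw_j$. Therefore
\[
F_{j+1}-F_j\le c\,\frac{w_j}{U_j}\le c\log\frac{U_j}{U_{j+1}} .
\]
Since $F_{t-1}=f(x_t)$, summing gives $f(x_t)\le f(x_s)+c\,(1+\log(U_s/w_{t-1}))$.

By \eqref{eq:slow}, each number $\rho/\norm{g_k}_{G_{k-1}^{-1}}$ lies between $\rho\sqrt\lambda/M$ and $Te^{m/2}\rho\sqrt\lambda/M$. The caps are nondecreasing, so $\omega_k\le Te^{m/2}\omega_{t-1}$ for $s\le k<t$. Also $\theta_k\le e^{m/2}\theta_{t-1}$. Thus $U_s/w_{t-1}\le T^2e^m$, and
\[
f(x_t)\le f(x_s)+2hM(1+m+2\log T).
\]

Now suppose that $\norm{g_{s'}}\le M/T$ for some $s'\in[s,t]$, and take the last such $s'$. Then $f(x_{s'})-f(x_s)\le g_{s'}\cdot(x_{s'}-x_s)\le(M/T)\,Th=hM$. If $s'<t$, then $f(x_{s'+1})\le f(x_{s'})+hM$, and the previous bound applies from $s'+1$ to $t$. In all cases the increase is at most $2hM(2+m+2\log T)\le4mhM$.
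\end{proof}

\subsection{The regret bounds itself}

\begin{proof}[Proof of Lemma~\ref{lem:self}]
The bound on $Q$ follows from \eqref{eq:noise}. Fix $t\in[a,b]$ and $y\in Y_t$. For $a\le k\le t$ we have $y\in Y_k$, so by Cauchy--Schwarz
\[
\norm{x_k-y}_{A_k}^2\le\norm{x_k-y}\,\norm{x_k-y}_{G_k}\le DZ .
\]
By \eqref{eq:slow}, $A_k-A_{k-1}\preceq\frac12\ell_kA_k$. Summing \eqref{eq:step} therefore gives
\[
\sum_{k=a}^t\hg_k\cdot(x_k-y)\le\frac1{2\eta}\Big(\norm{x_a-y}_{A_a}^2+\sum_{k=a+1}^t\frac{\ell_k}2\norm{x_k-y}_{A_k}^2\Big)+Q\le\frac{(1+m/2)DZ}{2\eta}+Q .
\]
As $m\ge2$, this proves \eqref{eq:R}.

Next let $z=x_t-y$. For $a\le k\le t$ and $y'\in Y_t$, convexity and Lemma~\ref{lem:climb} give $g_k\cdot(x_k-y')\ge f(x_k)-f(y')\ge-\delta$. So both brackets in
\[
\hg_k\cdot z=\big[\hg_k\cdot(x_k-y)+\delta\omega_k\big]-\big[\hg_k\cdot(x_k-x_t)+\delta\omega_k\big]
\]
are nonnegative, and each sums over $k$ to at most $R+\delta W$. Hence $\sum_{k=a}^t|\hg_k\cdot z|\le2(R+\delta W)$, and
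\[
\norm z_{G_t}^2=\norm z_{G_{a-1}}^2+\sum_{k=a}^t(\hg_k\cdot z)^2\le\norm z_{G_{a-1}}^2+2(R+\delta W)\max_{a\le k\le t}|\hg_k\cdot z| .
\]
The rescaling ensures that $|\hg_k\cdot z|\le\rho\norm z_{G_{k-1}}\le\rho\norm z_{G_t}$. Dividing by $\norm z_{G_t}\ge\norm z_{G_{a-1}}$ gives \eqref{eq:Z}. If $\omega_k\le1$, the bound $|\hg_k\cdot z|\le MD$ gives \eqref{eq:Z2}.
\end{proof}

\section{Rescaled AdaReg $\Rightarrow$ RMSProp and AdaGrad}

Finite caps give two familiar algorithms. In this section $f$ is $L$-Lipschitz and satisfies \eqref{eq:level}.

\subsection{Full-matrix RMSProp}

RMSProp \citep{rmsprop} discounts old gradients by a factor $\gamma<1$. Its full-matrix version, with clipping in the whitened norm, starts from $V_0=\lambda I$ and performs
\[
\bar g_t=\min\Big\{1,\frac{\rho}{\norm{g_t}_{(\gamma V_{t-1})^{-1}}}\Big\}g_t,\qquad
V_t=\gamma V_{t-1}+\bar g_t\bar g_t\tr,\qquad
x_{t+1}=x_t-\eta V_t^{-1/2}\bar g_t .
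\]
Substituting $G_t=\gamma^{-t}V_t$ and $\hg_t=\gamma^{-t/2}\bar g_t$ shows that this is Algorithm~1 with $\kappa_t=\gamma^{-t/2}$.

\begin{corollary}
Take $T,\rho,\eta,r$ as in Theorem~\ref{thm:main}, any $0<\lambda\le L^2$, and any $0<\gamma\le1-6\log(T)/T$. Then $\Delta(x_T)\le Lr$.
\end{corollary}

\begin{proof}
If $\Delta(x_1)\le4mhL$, Lemma~\ref{lem:climb} already gives the claim. Otherwise it keeps the iterates in the set \eqref{eq:level}, and we apply \eqref{eq:key} with $a=1$, $b=T$ and $M=L$. It remains to show that $LW\ge T^{3/2}\sqrt\lambda$.

If $\omega_t=\kappa_t$ for some $t>T/2$, then $W\ge\gamma^{-T/4}\ge T^{3/2}$. If not, then $\sum_t\ell_t\ge T\rho^2/4=m/4$. Since $K\ge2$, this gives $\norm{G_T}_2\ge4T^3\lambda$, and so $(LW)^2\ge\norm{G_T}_2-\lambda\ge T^3\lambda$.
\end{proof}

\subsection{Full-matrix AdaGrad}

With $\kappa_t\equiv1$ and $\rho=L/\sqrt\lambda$, every weight equals one, and Algorithm~1 is the original AdaGrad. Part of the improvement remains.

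\begin{corollary}\label{cor:plain}
Let $m=2+2d\log(1+T)$, and let $T$ be large enough that $4mLD\,T^{-2/5}\le\Delta(x_1)$. Full-matrix AdaGrad with $\lambda=mL^2T^{3/5}$ and $\eta=\sqrt m\,D\,T^{-1/10}$ satisfies
\[
\Delta\Big(\frac1T\sum_{t=1}^Tx_t\Big)\le6mLD\,T^{-3/5}.
\]
\end{corollary}

\begin{proof}
Rescale so that $L=D=1$. The value of $m$ is admissible by \eqref{eq:logdet}. We have $h=T^{-2/5}$, so Lemma~\ref{lem:climb} keeps the iterates in the set \eqref{eq:level}. Apply Lemma~\ref{lem:self} on $[1,T]$ with $M=1$, so that $\delta W=4\lambda$. By \eqref{eq:rankone}, $\norm{g_k}^2_{A_k^{-1}}\le\norm{g_k}_{G_k^{-1}}\le\sqrt{\ell_k}$, and hence $Q\le\frac\eta2\sqrt{mT}$. Now \eqref{eq:R} and \eqref{eq:Z2} give
\[
R\le\frac m{2\eta}\Big((1+\sqrt8)\sqrt\lambda+\sqrt{2R}\Big)+\frac\eta2\sqrt{mT}\le\frac R2+\frac{m}{4}T^{1/5}+\frac{2+\sqrt8}2\,mT^{2/5}.
\]
Thus $\sum_t\Delta(x_t)\le R\le6mT^{2/5}$, and convexity finishes the proof.
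\end{proof}

\section{Lower Bounds}\label{sec:lower}

The diagonal and isotropic versions of AdaReg replace $G_t$ by $\widetilde G_t=\diag(G_t)$ and $\widetilde G_t=\frac1d\trace(G_t)I$, respectively. In their normalized forms we make this replacement in both steps (2) and (4) of Algorithm~1. Unnormalized means that $\omega_t\equiv1$.

\begin{theorem}\label{thm:lower}
Let $d=2$, and fix any $T\ge1$, $\lambda,\rho>0$ and $0<\eta\le1$. For each method below there are a $2$-Lipschitz convex function, a subgradient oracle and a starting point, satisfying \eqref{eq:level} with $D=20$, such that every point in the convex hull of $x_1,\dots,x_T$ has gap at least
\begin{enumerate}[nosep,label=(\alph*)]
\item $T^{-1}/8$, for normalized full-matrix AdaGrad;
\item $T^{-2/3}/4$, for unnormalized full-matrix AdaGrad;
\item $T^{-1/2}/32$, for diagonal or isotropic AdaGrad, normalized or not.
\end{enumerate}
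For the method in (a) there is also a $1$-smooth instance on which $\min_{t\le T}\Delta(x_t)\ge T^{-2}/32$.
\end{theorem}

The restriction $\eta\le D/20$ is met by all the tunings above once $T$ is large. Throughout the proof let $e_\pm=(1,\pm1)/\sqrt2$, and use the coordinates $u=e_-\cdot x$ and $v=e_+\cdot x$.

One instance rules out long steps for all the methods. If every gradient is $\pm e_-$, each method moves along $e_-$, and its step lengths $h_t$ do not depend on the signs:
\[
\begin{array}{l|cc}
 &\text{unnormalized}&\text{normalized}\\\hline
\text{full-matrix}&\eta/\sqrt{\lambda+t}&\eta\rho/\sqrt{1+\rho^2}\\
\text{diagonal or isotropic}&\eta/\sqrt{\lambda+t/2}&\eta\rho/\sqrt{1+\rho^2/2}
\end{array}
\]
In every case $h_t$ is nonincreasing, $h_1\le\sqrt2$, and $h_t\le h_T\sqrt{T/t}$. Define $a_T=h_T/2$ and $a_t=h_t-a_{t+1}$ for $t<T$. Then $a_{T-1}\ge h_T/2$ and $a_t=h_t-h_{t+1}+a_{t+2}\ge a_{t+2}$. So all $a_t\ge h_T/2$, and $a_1\le\sqrt2$. Start at $(u,v)=(a_1,0)$ on
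\[
f=\max\big\{|u|,\ \tfrac14h_T|v-1|,\ |v-1|-1\big\},
\]
which has minimum $0$ and satisfies \eqref{eq:level}. By induction the iterates are $((-1)^{t-1}a_t,0)$, where only the first term is active. On their convex hull $v=0$, and hence
\begin{equation}\label{eq:osc}
\Delta\ge h_T/4 .
\end{equation}
It remains to handle small values of $h_T$.

\subsection{Normalized full-matrix AdaGrad}

On any function, every step has length exactly $h_T$. If $h_T\le1/(2T)$, start at the origin on $f(x)=\norm{x-e_+}$, where the gap stays at least $1/2$. Otherwise \eqref{eq:osc} proves (a).

For the smooth claim take $f(x)=\frac12\norm x^2$. In the first case start at $e_-$, so that the gap stays at least $1/8$. In the second start at $h_Te_-/2$. The iterates are then $\pm h_Te_-/2$, with gap $h_T^2/8\ge T^{-2}/32$.

\subsection{Unnormalized full-matrix AdaGrad}

By \eqref{eq:osc} we may assume that $h_T\le T^{-2/3}$. Let $n=\lceil T^{1/3}\rceil$, $\eps=T^{-2/3}/2$, and $v_0=\sum_{t\le n}h_t\le2h_T\sqrt{Tn}\le2\sqrt2$. Let $\varphi$ be continuous, with slope $-1$ before $v_0$, slope $-\eps$ on $[v_0,v_0+1]$, and slope $1$ afterwards. Start at the origin on $f=|u|+\varphi(v)$. Since $\Delta(x_1)=v_0+\eps<3.34$, the set in \eqref{eq:level} fits in a square of side $14$.

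Let the oracle choose the slope $0$ at $u=0$ and the slope $-\eps$ at $v=v_0$. The first $n$ steps lead to $v_0$. Each later step has length at most $\eps h_n\le\eps T^{-1/3}=1/(2T)$. So $v\le v_0+\frac12$ throughout, and the gap is at least $\eps/2$. This proves (b).

\subsection{Diagonal and isotropic AdaGrad}

By \eqref{eq:osc} we may assume that $h_T\le T^{-1/2}$. Let $\eps=1/(16\sqrt T)$, and start at the origin on $f=|u|+\eps|v-1|$. While $v<1$ the oracle returns $\pm e_--\eps e_+$. In round $t$ each diagonal entry of $\widetilde G_t$ then grows by an amount between $\omega_t^2(1-\eps)^2/2\ge\omega_t^2/4$ and $\omega_t^2(1+\eps)^2/2$. Thus the diagonal entries $\pi_1,\pi_2$ of $\widetilde G_t^{-1/2}$ satisfy $|\pi_1-\pi_2|\le\eps(\pi_1+\pi_2)$, and $v$ changes by at most
\[
\eta\omega_t\Big(\frac{|\pi_1-\pi_2|}2+\frac{\eps(\pi_1+\pi_2)}2\Big)\le\eps\,\eta\omega_t(\pi_1+\pi_2).
\]
Without normalization, $(\widetilde G_t)_{ii}\ge\lambda+t/4$. With normalization, $(\widetilde G_{t-1})_{ii}\ge\omega_t^2/(4\rho^2)$, so $(\widetilde G_t)_{ii}\ge\omega_t^2(1+\rho^{-2})/4$. In both cases $\eta\omega_t\pi_i\le2h_t$. The total change in $v$ is therefore at most $4\eps\sum_th_t\le8\eps Th_T\le\frac12$, and the gap is at least $\eps/2$. This proves (c).\qed

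\medskip
Shampoo \citep{shampoo} coincides with diagonal AdaGrad when all its gradients are diagonal matrices. The $\Omega(T^{-1/2})$ bound therefore applies to it too, already for $2\times2$ parameters.

\section{AdaReg $\Rightarrow$ From Subgradients to Ellipsoids}\label{sec:power}

We now allow any $\alpha\in(0,1]$, where $\alpha=1$ corresponds to the log-determinant potential. We minimize over a compact convex set $\cX$ of diameter at most $D$, with $\Delta$ and \eqref{eq:reg} understood on $\cX$. Each oracle call at $x$ returns an independent random vector $\tilde g$ with mean $g(x)\in\partial f(x)$ and $\E\norm{\tilde g-g(x)}^2\le\sigma^2$. The classical iteration bound of stochastic gradient descent is of order
\[
N=1+\frac{(L^2+\sigma^2)D^2}{\eps^2}+\frac{2\beta D^2}{\eps}.
\]

Algorithm~2 is the dual-averaging form of AdaReg on rescaled losses. A second sample determines the weight, so that clipping does not bias the direction of the step. We restart it from its own output, a standard device that \citet{agarwal} also apply to AdaGrad.

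\begin{center}\fbox{\begin{minipage}{0.88\linewidth}
\textbf{Parameters:} $x_1\in\cX$; $\alpha\in(0,1]$; $\eta,\lambda,\rho>0$. Set $G_0=\lambda I$.\\
For $t=1,2,\dots,T$:
\begin{enumerate}[nosep,label=(\arabic*)]
\item Query: two independent gradients $\tilde g_t,\tilde g_t'$ at $x_t$
\item Rescale: $\omega_t=\min\{1,\ \rho/\norm{\tilde g'_t}_{G_{t-1}^{-1}}\}$ and $\hg_t=\omega_t\tilde g_t$
\item Accumulate: $G_t=G_{t-1}+\hg_t\hg_t\tr$
\item Step: $x_{t+1}=\argmin_{x\in\cX}\big\{\sum_{s\le t}\hg_s\cdot x+\frac1{2\eta}\norm{x-x_1}^2_{G_t^\alpha}\big\}$
\end{enumerate}
Return $\bar x=x_1+\frac1T\sum_{t\le T}\omega_t(x_t-x_1)$.
\end{minipage}}\\[4pt]
Algorithm 2: One stage with exponent $\alpha$.
\end{center}

\begin{theorem}\label{thm:power}
For every $\alpha\in(0,1]$, a sequence of $\lceil\log_2N\rceil$ stages of Algorithm~2 finds a point with gap at most $\eps$ using
\[
\tO\Big(d+\Big(d^2+\frac{d\sigma^2D^2}{\eps^2}\Big)^{\alpha}N^{1-\alpha}\Big)
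\]
oracle calls. It succeeds with probability at least $2/3$, and always if $\sigma=0$. The hidden factor is polynomial in $\log(1+N)$.
\end{theorem}

With exact gradients the main term runs from the $N$ of gradient descent to the $\tO(d^2)$ of the ellipsoid method. AdaGrad needs $\tO(d\sqrt N)$ calls, so restarts reduce the factor $d^3$ in Theorem~\ref{thm:main} to $d$. For Lipschitz objectives with $\sigma\le L$ and $\eps\le LD$, AdaGrad needs
\[
\tO\big(dLD/\eps+\sqrt d\,\sigma LD^2/\eps^2\big)
\]
calls. Its $\eps^{-2}$ term thus shrinks with the noise, whereas $N$ does not. The case $\alpha=1$ is included for completeness: there the cutting-plane bound $\tO(d+d\sigma^2D^2/\eps^2)$ of \citet{marsden} is better.

\subsection{Halving the gap}

For the analysis of one stage we choose units in which $D=1$ and the bound on the initial gap is $1$.

\begin{lemma}\label{lem:stage}
Let $D=1$, $\Delta(x_1)\le1$, $N=1+L^2+\sigma^2+2\beta$, $m=\lceil d\log(1+N)\rceil$ and $0<\zeta\le\frac14$. Set
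\begin{gather*}
T=\big\lceil2\zeta^{-6}\big(m+(m^2+m\sigma^2)^\alpha N^{1-\alpha}\big)\big\rceil,\qquad
\rho^2=\frac m{\zeta T},\qquad
\lambda=\frac{T(m+\sigma^2)}\zeta,\\
S=\frac\lambda{\zeta^2},\qquad
\eta^2=\frac{S^\alpha}{(2T\rho^2)^\alpha(TN)^{1-\alpha}} .
\end{gather*}
Then $\Delta(\bar x)\le\frac12$ with probability at least $1-52\zeta$.
\end{lemma}

\begin{proof}
Let $z=x_1-x^\star$ and $g_t=g(x_t)$. Let $\tau$ be the first $t\le T$ with $\norm z_{G_t}^2>S$, or $T$ if there is none. Then $\norm z^2_{G_{\tau-1}}\le S$, and the event $\{t\le\tau\}$ is determined before round $t$. All sums below run over $t\le\tau$. We write $\E_t$ for expectation given the earlier rounds, and $|\cdot|_t$ for the $G_{t-1}^{-1}$-norm.

\emph{The weights.} Let $\xi_t=\tilde g_t-g_t$ and $\xi_t'=\tilde g'_t-g_t$. Both $\E_t|\xi_t|_t^2$ and $\E_t|\xi'_t|_t^2$ are at most $\sigma^2/\lambda\le\zeta^2\rho^2$. Let $\bar\omega_t=\min\{1,\rho/|g_t|_t\}$. Then $|1/\omega_t-1/\bar\omega_t|\le|\xi_t'|_t/\rho$, and so $|\omega_t-\bar\omega_t|\le\bar\omega_t|\xi'_t|_t/\rho$. It follows that
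\begin{equation}\label{eq:weights}
\E_t\omega_t\ge(1-\zeta)\bar\omega_t,\qquad\E_t\omega_t^2\le(1+\zeta)^2\bar\omega_t^2 .
\end{equation}
For $t\le\tau$ we have $\bar\omega_t|g_t\cdot z|\le\rho\sqrt S$. Since $\omega_t$ and $\xi_t$ are conditionally independent, \eqref{eq:weights} gives
\begin{equation}\label{eq:moments}
\E_t|\hg_t|_t^2\le2\rho^2,\qquad
\E_t(\hg_t\cdot z)^2\le\sigma^2+3\rho\sqrt S\;\E_t\big[\omega_t|g_t\cdot z|\big].
\end{equation}

\emph{The regret against $x^\star$ and against $x_1$.} By convexity,
\[
r_t:=\omega_tg_t\cdot(x_t-x^\star)\ge\omega_t\Delta(x_t)\ge0,\qquad r_t':=\omega_tg_t\cdot(x_t-x_1)\ge-1 .
\]
Put $\mathcal R=\E\sum r_t$ and $\mathcal R'=\E\sum r'_t$. Both are finite, because \eqref{eq:reg} and $\Delta(x)\le\norm{g(x)}$ bound $g$ on $\cX$. By \eqref{eq:reg},
\begin{equation}\label{eq:energy}
\E\sum\norm{\hg_t}^2\le T(L^2+\sigma^2)+2\beta\mathcal R\le TN\max\{1,\mathcal R/T\}.
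\end{equation}
Apply Lemma~\ref{lem:da} at time $\tau$ with $y=x^\star$ and with $y=x_1$, and take expectations, using $\E_t\hg_t=(\E_t\omega_t)g_t$. By \eqref{eq:interp} and H\"older's inequality,
\[
\max\{\mathcal R,\mathcal R'\}\le\frac{S^\alpha}{2\eta}+\frac\eta2\Big(\E\sum|\hg_t|_t^2\Big)^\alpha\Big(\E\sum\norm{\hg_t}^2\Big)^{1-\alpha}\le B\max\{1,\mathcal R/T\},
\]
where
\[
B^2=(2ST\rho^2)^\alpha(TN)^{1-\alpha}\le2\zeta^{-4}T(m^2+m\sigma^2)^\alpha N^{1-\alpha}\le\zeta^2T^2 .
\]
As $B<T$, we must have $\mathcal R\le T$. Therefore $\mathcal R,\mathcal R'\le\zeta T$, and the right side of \eqref{eq:energy} equals $TN$.

\emph{The metric stays small along $z$.} We have $\omega_t|g_t\cdot z|=|r_t-r_t'|\le r_t+r_t'+2$. Using \eqref{eq:moments} and $\rho T\le\sqrt\lambda=\zeta\sqrt S$,
\[
\E\norm z_{G_\tau}^2\le\lambda+T\sigma^2+3\rho\sqrt S\,(2\zeta+2)T\le2\zeta^2S+7.5\,\zeta S\le8\zeta S .
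\]
Markov's inequality gives $\Pr[\tau<T]\le8\zeta$.

\emph{Few rounds are clipped.} Suppose that $|g_t|_t>\rho$. With conditional probability at least $1-8\zeta^2\ge\frac12$, both $|\xi_t|_t$ and $|\xi'_t|_t$ are at most $\rho/2$. In that event $|\hg_t|_t\ge\rho/3$, so $\log(1+|\hg_t|_t^2)\ge\rho^2/10$ because $\rho\le1$. On the other hand, \eqref{eq:logdet} and Jensen's inequality give
\[
\E\sum\log(1+|\hg_t|_t^2)\le d\log(1+TN/\lambda)\le m .
\]
So the expected number of rounds $t\le\tau$ with $|g_t|_t>\rho$ is at most $20m/\rho^2=20\zeta T$. In every other round $\E_t[1-\omega_t]\le\zeta$ by \eqref{eq:weights}. Hence $\E\sum(1-\omega_t)\le21\zeta T$.

Finally, if $\tau=T$, convexity gives $\Delta(\bar x)\le\frac1T\sum(r_t+1-\omega_t)$. The right side is nonnegative and has mean at most $22\zeta$, so it exceeds $\frac12$ with probability at most $44\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
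Combining \eqref{eq:reg} with $\Delta(x)\le D\norm{g(x)}$ gives $\Delta\le LD+2\beta D^2\le N\eps$ on $\cX$. Let $J=\lceil\log_2N\rceil$, which we may assume is positive. Apply Lemma~\ref{lem:stage} with $\zeta=1/(156J)$ for the gap bounds $2^J\eps,\dots,2\eps$ in turn. After rescaling, each stage has variance at most $\sigma^2D^2/\eps^2$, and its value of $N$ is at most the one in the theorem. Summing the stage lengths and the failure probabilities proves the claim. When $\sigma=0$ the run is deterministic, so it always succeeds.
\end{proof}

\subsection{The exponent is exact}

No retuning shortens a stage by a power of $\eps$, provided that gradients of norm $L$ in a fixed direction cease to be clipped by the end of the stage. This condition reads $\rho^2(1+\rho^2)^{T-1}\lambda\ge L^2$. It holds in Lemma~\ref{lem:stage}, where $\rho^2\lambda\ge16$ and $(1+\rho^2)^{T-1}\ge N/2$.

\begin{theorem}\label{thm:exact}
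Let $\alpha\in[\frac12,1)$, $0<\eps\le\frac12$, $\cX=[-1,1]^2$, $x_1=0$ and $\sigma=0$. Let $\rho\le1$ and $\rho^2(1+\rho^2)^{T-1}\lambda\ge1$. Suppose that Algorithm~2 returns a point with gap at most $\eps/2$ for every convex $f$ with $\Delta(x_1)\le\eps$ and every oracle with $\norm g\le1$. Then
\[
T\ge\tfrac1{16}(1-\alpha)\,\eps^{-2(1-\alpha)} .
\]
\end{theorem}

\begin{proof}
Write $x=(u,v)$ and $q=\sqrt{1+\rho^2}\le\sqrt2$.

First suppose that $\eta\ge10\eps(\lambda+T)^\alpha$, and feed the gradients $((-1)^{t-1},0)$. Then $\omega_t=\min\{1,\rho\sqrt\lambda\,q^{t-1}\}$ and $\omega_T=1$. Let $\Gamma_t=\lambda+\sum_{s\le t}\omega_s^2$ and $P_t=\sum_{s\le t}(-1)^{s-1}\omega_s$. The iterates have $v=0$, and $u_{t+1}$ is $-\eta P_t\Gamma_t^{-\alpha}$ truncated to $[-1,1]$. For even $t$ we have $P_t\le0$, so $u_{t+1}\ge0$.

For odd $t$ we claim that $P_t\ge\omega_t/(1+q)$. Let $n$ be the number of weights below $1$. For $t\le n$ the claim follows from $P_t=\omega_1(1-(-q)^t)/(1+q)$. For odd $t>n$, the same formula gives $P_t=P_n\ge1/(1+q)$ when $n$ is odd, and $P_t=1+P_n\ge1/(1+q)$ when $n$ is even.

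Moreover, $\omega_t\Gamma_t^{-\alpha}\ge(\lambda+T)^{-\alpha}/q$. This is clear when $\omega_t=1$. Otherwise $\omega_t\Gamma_t^{-\alpha}=(\rho/q)\Gamma_t^{1/2-\alpha}\ge(\rho/q)\Gamma_T^{1/2-\alpha}$, and $\rho\Gamma_T^{1/2}\ge1$. Since $q(1+q)\le5$, we get $u_{t+1}\le-2\eps$ for odd $t$. The gradients we fed are therefore subgradients of $f=\max\{|u+\eps|,\eps(1-v)\}$. For this function $\Delta(x_1)=\eps$ and $\Delta(\bar x)\ge\eps$, a contradiction.

Hence $\eta<10\eps(\lambda+T)^\alpha$. Now run the algorithm on $f=\eps(1-v)$, and let $W_t=\sum_{s\le t}\omega_s\le T$ for the weights of this run. The $v$-entry of $G_t$ is at least $\lambda+\eps^2W_t^2/T\ge(\eps W_t/T)^2(\lambda+T)$. Thus $v_{t+1}\le10\eps^{2-2\alpha}T^{2\alpha}W_t^{1-2\alpha}$. Since $\omega_{t+1}\le q\omega_t$, the $v$-coordinate of $\bar x$ is at most
\[
10q\,\eps^{2-2\alpha}T^{2\alpha-1}\int_0^Tw^{1-2\alpha}\,dw\le\frac{8\,T\eps^{2-2\alpha}}{1-\alpha}.
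\]
It must be at least $\frac12$, which proves the bound.
\end{proof}

\section{Brief Discussion}

On a single convex objective, the potential of AdaReg determines the exponent of the convergence rate. The regret bound misses this because it permits gradient sequences that no single convex function can produce.

Several questions remain. For unnormalized AdaGrad we have only placed the exponent between $3/5$ and $2/3$. Our lower bounds are planar and noiseless, so they do not settle the powers of $d$ or the stochastic term in Theorem~\ref{thm:power}. We also do not know whether restarts can be avoided when $\alpha>\frac12$. There the steps in directions of small covariance are long, and the proof of Lemma~\ref{lem:climb} no longer applies.

\appendix
\section{Standard tools}\label{app}

\paragraph{Rank-one updates.}
Let $G\succ0$, $G'=G+gg\tr$ and $\ell=\log(1+\norm g^2_{G^{-1}})$. The matrix $G^{-1/2}G'G^{-1/2}$ has the eigenvalue $e^\ell$ along $G^{-1/2}g$, and its other eigenvalues equal $1$. Hence
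\begin{equation}\label{eq:rankone}
G'\preceq e^\ell G,\qquad\det G'=e^\ell\det G,\qquad\norm g^2_{(G')^{-1}}=1-e^{-\ell}\le\ell .
\end{equation}
For $G_n=\lambda I+\sum_{t\le n}\hg_t\hg_t\tr$ this implies
\begin{equation}\label{eq:logdet}
\sum_{t\le n}\log\big(1+\norm{\hg_t}^2_{G_{t-1}^{-1}}\big)\le d\log\frac{\norm{G_n}_2}\lambda\le d\log\Big(1+\frac1\lambda\sum_{t\le n}\norm{\hg_t}^2\Big).
\end{equation}

\paragraph{Interpolation.}
For $G\succ0$ and $\alpha\in[0,1]$, H\"older's inequality in an eigenbasis of $G$ gives
\begin{equation}\label{eq:interp}
\norm z^2_{G^{\pm\alpha}}\le\norm z^{2(1-\alpha)}\,\norm z_{G^{\pm1}}^{2\alpha}.
\end{equation}

\paragraph{Dual averaging with growing norms.}
The following bound is well known; see \citet{duchi}.

\begin{lemma}\label{lem:da}
For every $1\le n\le T$ and $y\in\cX$, the iterates of Algorithm~2 satisfy
\[
\sum_{t\le n}\hg_t\cdot(x_t-y)\le\frac1{2\eta}\norm{y-x_1}^2_{G_{n-1}^\alpha}+\frac\eta2\sum_{t\le n}\norm{\hg_t}^2_{G_{t-1}^{-\alpha}} .
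\]
\end{lemma}

\begin{proof}
Let $\Psi_t(x)=\sum_{s<t}\hg_s\cdot x+\frac1{2\eta}\norm{x-x_1}^2_{G_{t-1}^\alpha}$, which $x_t$ minimizes over $\cX$. Put $c_0=0$ and $c_t=\min_{x\in\cX}\{\Psi_t(x)+\hg_t\cdot x\}$. By L\"owner--Heinz the quadratic term is nondecreasing in $t$, so $\Psi_t(x_t)\ge c_{t-1}$. By optimality of $x_t$, we have $\Psi_t(x)\ge\Psi_t(x_t)+\frac1{2\eta}\norm{x-x_t}^2_{G_{t-1}^\alpha}$ on $\cX$. Completing the square gives
\[
c_t\ge c_{t-1}+\hg_t\cdot x_t-\frac\eta2\norm{\hg_t}^2_{G_{t-1}^{-\alpha}} .
\]
Summing over $t\le n$ and using $c_n\le\Psi_n(y)+\hg_n\cdot y$ proves the lemma.
\end{proof}

\end{document}
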